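\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\allowdisplaybreaks

\begin{document}

\title[SGD with ML noise can run uphill]{Stochastic gradient descent with noise of machine learning type can run uphill\\{\small Sharp learning rates for the Gaussian model}}
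\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\geq 0$ have a $C_L$-Lipschitz gradient and satisfy the \L{}ojasiewicz inequality $\Lambda f\leq|\nabla f|^2$. Wojtowytsch showed that stochastic gradient descent (SGD) with noise of variance at most $\sigma f$ converges linearly for learning rates below $\eta_*=2\Lambda/(C_L(\Lambda+\sigma))$. We prove that this bound is optimal up to a universal factor, even if the noise is an isotropic Gaussian and only almost sure convergence is asked for.

We construct a single function on which SGD diverges exponentially fast, almost surely and from every non-minimizing initial point. It does so for all learning rates between a constant multiple of $\eta_*$ and the stability limit for quadratic functions. On the same function and for the same learning rates, the continuous time model of SGD converges almost surely. High dimension is necessary: in every fixed dimension, we improve $\eta_*$ by a power of the condition number.
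\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In overparametrized learning, the noise in a stochastic gradient becomes small together with the objective function $f$. Wojtowytsch \cite{W1} calls noise of variance at most $\sigma f$ \emph{noise of machine learning type} (ML noise), and proves that SGD with such noise converges at a constant learning rate. The basic example in \cite{W1} is
\begin{equation}\label{eq sgd}
\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t)+\eta\sqrt{\frac{\sigma f(\theta_t)}m}\;Y_t,\qquad Y_t\sim\mathcal N(0,I_m)\text{ iid}.
\end{equation}
It is admissible in the global convergence theorem of \cite{W1} and is used in the experiments there. The companion article \cite{W2} studies its continuous time model
\begin{equation}\label{eq sde}
\mathrm d\Theta_t=-\nabla f(\Theta_t)\d t+\sqrt{\frac{\eta\sigma f(\Theta_t)}m}\d B_t .
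\end{equation}

If $\nabla f$ is $C_L$-Lipschitz and $\Lambda f\leq|\nabla f|^2$, the analysis of \cite{W1} requires
\[
\eta<\eta_*:=\frac{2\Lambda}{C_L(\Lambda+\sigma)}.
\]
For convex functions, $\eta\leq 1/(C_L+\sigma)$ is enough. In ill-conditioned problems the two bounds differ by a factor of order
\[
\kappa:=\frac{\min\{C_L,\sigma\}}\Lambda .
\]
One might expect this loss to be an artifact of the proof, at least for \eqref{eq sgd}. The noise has no preferred direction, and the process \eqref{eq sde} is reversible. If the minimizer is unique, \eqref{eq sde} converges whenever $\eta\sigma\leq4$, however small $\Lambda$ is. We show the following.

\begin{enumerate}
\item No bound which is independent of the dimension can exceed $\eta_*$ by more than a universal factor $C_0$. There is one function on which \eqref{eq sgd} diverges almost surely for every $\eta$ between $C_0\eta_*$ and $4/(C_L+\sigma)$, while \eqref{eq sde} converges almost surely (Theorem \ref{theorem divergence}).
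\item In fixed dimension $m$ and for large $\kappa$, the bound can be improved by a factor of order $\kappa^{1/(5m+21)}$ (Theorem \ref{theorem fixed dimension}).
\end{enumerate}

At $\eta=C_0\eta_*$, both $\eta C_L$ and $\eta\sigma$ are $O(1/\kappa)$. The divergence thus occurs arbitrarily far below the threshold of linear instability. It is caused by a ratchet effect. The noise traps the iterates in a groove which winds around the minimizers, and the discretization error drives them up this groove.

Section \ref{section review} collects the benchmarks to which we compare. The main results are stated in Section \ref{section main} together with the ideas behind them, and open questions follow in Section \ref{section conclusion}. The appendices contain the complete proofs.

\subsection{Context}

Linear convergence of SGD under a \L{}ojasiewicz inequality and noise which vanishes at the minimum has also been proved in \cite{BBM,KR,GSL,GSW}. In each case the learning rate must be small in terms of the \L{}ojasiewicz constant. Liu, Drusvyatskiy, Belkin, Davis and Ma \cite{Liu} ask whether this can be avoided. They remove the restriction under an additional `aiming' condition and suggest that the \L{}ojasiewicz inequality alone is too weak. Theorem \ref{theorem divergence} confirms this for a noise distribution which is fixed in advance.

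The closest negative results that we know are of three kinds.
\begin{itemize}
\item Tight learning rates and pathological examples are known for quadratic problems and near critical points \cite{MBB,ZLSU,Wu}. They rest on products of random linear maps. Convex examples cannot diverge for $\eta\leq1/(C_L+\sigma)$, see Example \ref{example convex}.
\item Oracle lower bounds under the \L{}ojasiewicz inequality are known for exact gradients and for noise of bounded variance \cite{YFL,MKT}. They limit the speed of convergence and do not decide whether \eqref{eq sgd} converges.
\item The Euler scheme of an ergodic Langevin diffusion can be transient \cite{RT}. There the drift is so steep that the steps overshoot, which does not happen when $\eta C_L$ is small.
\end{itemize}
We are not aware of an earlier example in which \eqref{eq sgd} diverges below the convex threshold, nor of a larger admissible learning rate for \eqref{eq sgd} in fixed dimension.

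Several known ideas enter our proofs. Entropic barriers in unimodal landscapes appear in \cite{BMNW}. Transport against a load is the subject of the theory of Brownian motors \cite{Rei}. Anisotropic noise can make SGD circulate \cite{CS}, also along a manifold of minimizers \cite{LWA}. The irreversibility of Euler schemes is quantified in \cite{KPR}. Our treatment of rare transitions follows Freidlin and Wentzell \cite{FW} with $1/m$ as the small parameter; see \cite{AIMM} for the use of this theory for SGD. For Theorem \ref{theorem fixed dimension} we combine the time change to the potential $\log f$ \cite{MZLU}, path and Lyapunov arguments for spectral bounds \cite{DS,BBCG}, and a comparison with the diffusion by Girsanov's theorem as in \cite{RRT}.

\subsection{Notation and conventions}

For $0<\Lambda\leq2C_L$, let $\F_m(\Lambda,C_L)$ be the set of $C^1$-functions $f:\R^m\to[0,\infty)$ with $C_L$-Lipschitz gradient which satisfy $\Lambda f\leq|\nabla f|^2$. Every non-negative function with $C_L$-Lipschitz gradient satisfies $|\nabla f|^2\leq2C_Lf$ \cite[Lemma B.1]{W1}. We assume $\sigma>0$. The noise in \eqref{eq sgd} is normalized so that the gradient estimator has variance exactly $\sigma f$. Matrices and higher derivatives are measured in the operator norm, $B_r(x)$ is an open ball, and a superscript $+$ marks the value of a quantity after one step.

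\section{Learning rates for SGD with ML noise}\label{section review}

\subsection{A brief review of the known guarantee}

We quote the contraction factor in the form in which it is derived in the proof in \cite{W1}.

\begin{theorem}\cite[Theorem 3.1]{W1}\label{theorem known}
If $f\in\F_m(\Lambda,C_L)$ and $0<\eta<\eta_*$, then the iterates \eqref{eq sgd} satisfy
\[
\E\big[f(\theta_t)\big]\leq\Big(1-\Lambda\eta+\frac{C_L(\Lambda+\sigma)}2\eta^2\Big)^tf(\theta_0),
\]
and $f(\theta_t)\to0$ exponentially fast almost surely.
\end{theorem}

\subsection{Convex landscapes}

\begin{example}\label{example convex}
If $f\in\F_m(\Lambda,C_L)$ is convex and $f(\theta^*)=0$, then
\[
\E|\theta^+-\theta^*|^2\leq|\theta-\theta^*|^2-\eta\big(2-\eta(2C_L+\sigma)\big)f(\theta).
\]
For $\eta\leq1/(C_L+\sigma)$ it follows that $\sum_tf(\theta_t)<\infty$ almost surely.

For $f(\theta)=\frac a2|\theta|^2$, the ratios $f(\theta_{t+1})/f(\theta_t)$ are iid with the law of $|(1-\eta a)e_1+\eta\sqrt{\sigma a/2m}\,Y_0|^2$. Hence $\frac1t\log f(\theta_t)$ converges almost surely to a constant. As $m\to\infty$, this constant tends to
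\begin{equation}\label{eq quadratic}
\log\big((1-\eta a)^2+\eta^2\sigma a/2\big),
\end{equation}
which is positive if $a=C_L$ and $\eta\geq4/(C_L+\sigma)$.
\end{example}

\subsection{The continuous time model}

The process \eqref{eq sde} is symmetric with respect to a power of $f$, as observed in \cite{W2}. A classical capacity estimate then shows that conditioning plays no role in its convergence.

\begin{lemma}\label{lemma sde}
Assume that $\nabla f$ is Lipschitz, $f(0)=0$ and $f(\theta)\geq c|\theta|^2$ for some $c>0$. If $\eta\sigma\leq4$, then every solution of \eqref{eq sde} converges to $0$ almost surely.
\end{lemma}

\begin{proof}
The coefficients are Lipschitz, so solutions are global and unique and the origin is absorbing. Put $\alpha=2m/(\eta\sigma)$ and $p=2\alpha+2-m\geq2$. Away from $0$, the generator is $u\mapsto\alpha^{-1}f^{1+\alpha}\operatorname{div}(f^{-\alpha}\nabla u)$. By ellipticity, the process leaves each annulus $\{a<|\theta|<b\}$ almost surely.

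For $0<4a<b$, let $u$ be the probability of leaving through the outer sphere. It solves $\operatorname{div}(f^{-\alpha}\nabla u)=0$ and minimizes $\int|\nabla u|^2f^{-\alpha}$ for its boundary values. Compare it with a radial function which vanishes for $|\theta|\leq b/2$. Since $f$ is comparable to $|\theta|^2$, we get $\int|\nabla u|^2|\theta|^{-2\alpha}\leq Cb^{-p}$, with $C$ independent of $a,b$. The Cauchy--Schwarz inequality along rays gives
\[
\int_{S^{m-1}}u(r\omega)^2\d\omega\leq\frac{r^p}p\int|\nabla u|^2|\theta|^{-2\alpha}\d\theta\leq C(r/b)^p .
\]
On $B_{|\theta|/2}(\theta)$ the weight $f^{-\alpha}$ varies by a bounded factor. By local boundedness of solutions \cite[Theorem 8.17]{GT}, $u(\theta)^2$ is at most a constant times the mean of $u^2$ over this ball. Thus $u(\theta)\leq C(|\theta|/b)^{p/2}$ for $2a\leq|\theta|\leq b/2$.

Letting $b\to\infty$, we see that every ball around $0$ is reached almost surely. Letting $a\to0$, we see that the sphere of radius $b$ is reached from $\theta$ with probability at most $C(|\theta|/b)^{p/2}$. By the strong Markov property, $\P(\limsup|\Theta_t|>b)\leq C(a/b)^{p/2}$ for all $a<b/4$. This proves the claim.
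\end{proof}

\section{SGD with Gaussian ML noise in discrete time}\label{section main}

\subsection{Divergence in high dimension}

\begin{theorem}\label{theorem divergence}
There is a universal constant $C_0$ with the following property. Assume that the interval
\[
I=\Big[C_0\,\eta_*,\ \frac4{C_L+\sigma}\Big]
\]
is not empty, which is the case if $\kappa\geq C_0$. Then there exist $m$ and $f\in\F_m(\Lambda,C_L)$, whose zero set is a proper linear subspace, such that the following hold for every $\eta\in I$ and every initial point $\theta_0$ with $f(\theta_0)>0$.
\begin{enumerate}
\item The iterates \eqref{eq sgd} satisfy $\liminf_{t\to\infty}\frac1t\log f(\theta_t)>0$ almost surely.
\item The solution of \eqref{eq sde} satisfies $\lim_{t\to\infty}f(\Theta_t)=0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We start from a quadratic function of soft variables $x$ and a much larger number of stiff variables $y$. The noise keeps $|y|^2$ of order $\eta\sigma f/C_L$, so the iterates stay where $|\nabla_yf|$ is of order $\sqrt{\eta\sigma C_Lf}$. There we can add a slightly weaker force without harming smoothness or the \L{}ojasiewicz inequality. It exceeds the pull $\sqrt{\Lambda f}$ on $x$ exactly when $\eta\gg\Lambda/(C_L\sigma)$. We use it to confine $x$ to a groove along a long self-similar spiral.

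At the bottom of the groove, $f=e^{\mu(s)}+\frac12a(s)|y|^2$ in suitable units, where $s$ is a slow coordinate along the spiral. The stiffness $a$ has period one, and $\mu(s+1)=\mu(s)+\beta$ with $\beta>0$. In the parameters $h\sim\eta C_L$ and $\tau\sim\eta\sigma$, the fraction of $f$ which is stored in $y$ equals $\tau/(2-ha)$. It depends on the stiffness only because time is discrete. As a result, $s$ moves in an effective potential $U$ with
\[
U(s+1)-U(s)=\frac\beta{2\tau}-\frac12\int_0^1\frac{\mu'(s)}{2-ha(s)}\d s.
\]
For $h=0$ this is positive. For $h>0$ it is negative if the groove is stiff where it rises, soft where it falls, and $\beta$ is small enough. The iterates then hop uphill more often than downhill. They also fall out of the groove from time to time, but returning is much more likely than leaving.
\end{proof}

The function is constructed in Appendix \ref{appendix construction} and the theorem is proved in Appendix \ref{appendix divergence}. Combining it with Theorem \ref{theorem known} and Example \ref{example convex}, we obtain the threshold up to a constant.

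\begin{corollary}\label{corollary threshold}
If $\eta<\eta_*$, then $f(\theta_t)\to0$ almost surely for all $m$ and all $f\in\F_m(\Lambda,C_L)$. If $\eta\geq C_0\eta_*$, there are $m$ and a non-zero $f\in\F_m(\Lambda,C_L)$ such that $f(\theta_t)\to\infty$ almost surely whenever $f(\theta_0)>0$.
\end{corollary}

\begin{remark}
Our function grows quadratically away from its zero set. Apart from the bound on the learning rate, it therefore satisfies all hypotheses of the local and global convergence results \cite[Theorems 3.3 and 3.6]{W1}, and both conclusions fail.

The rate in Theorem \ref{theorem known} is optimal as well. At $\eta=\eta_*/2$ it is $(1-\Lambda\eta_*/4)^t$. Suppose that $C_0\Lambda\eta_*\leq1$. Learning rates above $C_0\eta_*$ are excluded by Corollary \ref{corollary threshold}. For smaller ones, \eqref{eq quadratic} with $a=\Lambda/2$ exceeds $-2\eta\Lambda$. So no constant learning rate guarantees almost sure decay faster than $\exp(-2C_0\Lambda\eta_*t)$.
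\end{remark}

The function in Theorem \ref{theorem divergence} is $C^\infty$-smooth away from its zero set. The lack of smoothness on this set is not what drives the iterates uphill.

\begin{corollary}\label{corollary smooth}
Theorem \ref{theorem divergence} holds for some $f\in C^\infty(\R^m)$ if `almost surely' is replaced by `with positive probability' in statement {\rm(1)}. For each $\eta\in I$, the supremum of this probability over $\theta_0$ is $1$.
\end{corollary}

The proof is given at the end of Appendix \ref{appendix divergence}. There we also note that the minimizer can be taken to be unique if the right endpoint of $I$ is decreased by a universal factor.

\subsection{Convergence in fixed dimension}

\begin{theorem}\label{theorem fixed dimension}
For every $m$ there exists $\kappa_m$ such that the following holds. If $\kappa\geq\kappa_m$, $f\in\F_m(\Lambda,C_L)$ and
\[
0<\eta\leq\kappa^{\frac1{5m+21}}\,\frac\Lambda{C_L\sigma},
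\]
then for every $\theta_0$ the iterates \eqref{eq sgd} satisfy $f(\theta_t)\to0$ exponentially fast almost surely.
\end{theorem}

Since $\eta_*\leq2\Lambda/(C_L\sigma)$, the dimension in Theorem \ref{theorem divergence} must tend to infinity with $\kappa$.

\begin{proof}[Proof sketch]
Up to a time change, \eqref{eq sgd} is an Euler scheme for the Langevin diffusion in a multiple of $\log f$. In fixed dimension, the time which this diffusion spends in an entropic trap is polynomial in $\eta/\eta_*$. This is too short for the discretization error to matter. The details are in Appendix \ref{appendix fixed}.
\end{proof}

\section{Conclusion}\label{section conclusion}

For Gaussian ML noise, the learning rate of \cite{W1} has the optimal order among dimension-free guarantees. Above it, the continuous time model may predict the opposite of what SGD does, even for very small steps. Our example is a worst case: the constant $C_0$ is large, the dimension is not explicit, and the growth rate which we prove is exponentially small in the dimension. Three questions remain open.

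\begin{enumerate}
\item What is the largest admissible learning rate in dimension $m$? We made no attempt to optimize the exponent in Theorem \ref{theorem fixed dimension}.
\item What is the smallest possible value of $C_0$ as $\kappa\to\infty$?
\item The ratchet needs a valley whose sharpness is correlated with its slope. Do the landscapes of neural networks contain such valleys?
\end{enumerate}

\appendix

\section{Construction of the objective function}\label{appendix construction}

In Appendices \ref{appendix construction} and \ref{appendix divergence}, $\delta>0$ is a sufficiently small universal constant. The constants $C$ and those in $O(\cdot)$ are universal and independent of $\delta$. We are given
\[
0<\lambda\leq\delta^3,\qquad 0<h_0\leq\delta,\qquad\text{and we set}\quad\beta=h_0\lambda^3 .
\]
A further parameter $\eps\in(0,1]$ will be fixed in Lemma \ref{lemma hops}. It determines a dimension $k$. The dimension $m$ is chosen last.

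\subsection{Profiles}
Fix smooth functions $\chi,\zeta,\vartheta$ with values in $[0,1]$ as follows.
\begin{itemize}
\item $\chi=1$ on $[0,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$.
\item $\zeta=1$ on $[\lambda,\delta]$, $\zeta=0$ outside $(\lambda/4,4\delta)$, $|\rho\zeta'(\rho)|\leq1$ and $|\rho^2\zeta''(\rho)|\leq C$.
\item $\vartheta$ has period one. It is non-decreasing on $[0,\frac14]$, equal to $1$ on $[\frac14,\frac12]$, non-increasing on $[\frac12,\frac34]$ and equal to $0$ on $[\frac34,1]$.
\end{itemize}
The functions $\chi$ and $\vartheta$ are universal. The cross-section of the groove is $W(\rho)=-\int_\rho^\infty u\chi(u)\d u$. With $W_0=-W(0)\in(0,\frac1{32}]$ we have
\begin{equation}\label{eq W}
W(\rho)=\tfrac12\rho^2-W_0\ \text{ for }\rho\leq\tfrac18,\qquad W(\rho)=0\ \text{ for }\rho\geq\tfrac14,\qquad2|W|+\rho W'\leq\tfrac1{16}.
\end{equation}
Define functions $b,a,\mu$ and $R>0$ of $s\in\R$ by $\mu(0)=0$ and
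\[
b=1-\lambda\vartheta,\qquad a=1-2W_0b,\qquad\mu'(s)=\lambda\sin(2\pi s)+2\beta\sin^2(2\pi s),\qquad\frac{\lambda b}{2(\lambda+b)}R^2=e^\mu.
\]
Then $\mu(s+1)=\mu(s)+\beta$ and $R(s+1)=e^{\beta/2}R(s)$. The first two derivatives of $\log R$ are $O(\lambda)$.

\subsection{The spiral}
The spiral gains height very slowly, so it must stay away from itself for a long time.

\begin{lemma}\label{lemma curve}
For every $J>0$ there are $k$ and a curve $c$ in the unit sphere of $\R^k$ with $|c'|=1$, $|c''|,|c'''|\leq3$ and
\[
|c(\varphi)-c(\psi)|\geq\tfrac18\min\{1,|\varphi-\psi|\}\qquad\text{if }|\varphi-\psi|\leq J.
\]
Moreover, $c(\varphi+\psi)=O_\psi c(\varphi)$ for orthogonal matrices $O_\psi$.
\end{lemma}

\begin{proof}
Take an even integer $K\geq J$ and let $\tilde c(u)=K^{-1/2}(e^{iju/K})_{j=1}^K\in\mathbb C^K$. Its speed is a constant $\omega\in[3^{-1/2},1]$, and its higher derivatives have norm at most $\omega$. For $|u|\leq2\pi$,
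\[
|\tilde c(u)-\tilde c(0)|^2=\frac4K\sum_{j=1}^K\sin^2\frac{ju}{2K}\geq\frac4K\sum_{j=1}^{K/2}\Big(\frac{ju}{\pi K}\Big)^2\geq\frac{u^2}{6\pi^2}\geq\frac{u^2}{64}.
\]
For $2\pi\leq|u|\leq\pi K$, summing the geometric series gives $|\tilde c(u)\cdot\tilde c(0)|\leq(K|\sin\frac u{2K}|)^{-1}\leq\frac12$, so the distance is at least $1$. Set $c(\varphi)=\tilde c(\varphi/\omega)$.
\end{proof}

Choose $J$ such that $R(\eps\psi)\geq2R(\eps\varphi)$ whenever $\psi\geq\varphi+J$. With the corresponding curve $c$, let
\[
\gamma(\varphi)=R(\eps\varphi)\,c(\varphi),\qquad\cT_\varphi=B_{2\delta R(\eps\varphi)}\big(\gamma(\varphi)\big),\qquad\cT=\bigcup_{\varphi\in\R}\cT_\varphi\subseteq\R^k .
\]

\begin{lemma}\label{lemma tube}
For $x\in\cT_{\varphi_0}$, the equation $x\cdot c'(\varphi)=0$ has exactly one solution with $|\varphi-\varphi_0|\leq\sqrt\delta$. It does not depend on $\varphi_0$ and defines a smooth function $\varphi(x)$ on $\cT$. Put
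\[
s=\eps\varphi(x),\qquad v=x-\gamma(\varphi(x)),\qquad\Pi=I-c'\otimes c',
\]
and evaluate $c$ at $\varphi(x)$ and $R$ at $s$. Then $v\perp c'$, $|v|=O(\delta)R$, and
\[
\nabla\varphi=-\frac{c'}{x\cdot c''}=\big(1+O(\delta)\big)\frac{c'}R,\qquad|D^2\varphi|\leq\frac C{R^2},\qquad Dv=\Pi+O(\delta),\qquad|D^2v|\leq\frac CR .
\]
\end{lemma}

\begin{proof}
We have $c\cdot c'=0$ and $c\cdot c''=-1$. Hence $x\cdot c'(\varphi_0)=O(\delta)R$, and $x\cdot c''(\varphi)=-(1+O(\sqrt\delta))R$ for $|\varphi-\varphi_0|\leq\sqrt\delta$. So there is exactly one solution, and it equals $\varphi_0+O(\delta)$.

If also $x\in\cT_{\varphi_1}$, then $R(\eps\varphi_1)=(1+O(\delta))R(\eps\varphi_0)$, so $|\varphi_1-\varphi_0|<J$. Since $|c(\varphi_1)-c(\varphi_0)|=O(\delta)$, Lemma \ref{lemma curve} gives $|\varphi_1-\varphi_0|=O(\delta)$, and the two solutions agree. The formulas follow by implicit differentiation and from $Dv=I-\gamma'\otimes\nabla\varphi$, where $\gamma'=Rc'+\eps R'c$.
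\end{proof}

\subsection{The function}
For $z=(x,r)\in\R^k\times[0,\infty)$, let
\begin{equation}\label{eq F}
Q(z)=\frac\lambda2|x|^2+\frac12r^2,\qquad F(z)=Q(z)+b(s)\,\zeta\Big(\frac r{R(s)}\Big)\,r^2\,W\Big(\frac{|v|}r\Big).
\end{equation}
The last term is understood to be zero if $x\notin\cT$ or $r=0$. For $m>k$, define $f(x,y)=F(x,|y|)$ on $\R^k\times\R^{m-k}$.

\begin{lemma}\label{lemma function}
The function $f$ is smooth away from the origin. It satisfies $\frac\lambda2|\theta|^2\leq f(\theta)\leq\frac12|\theta|^2$ and belongs to $\F_m(\lambda,C_*)$ for a universal $C_*$. Furthermore
\begin{equation}\label{eq gradient}
|\partial_rF-r|\leq\frac r{10},\qquad\nabla_xF=\lambda x+b\,\zeta\,\chi\Big(\frac{|v|}r\Big)v+O(\delta r),\qquad|\nabla_xF|\leq C\delta|x|.
\end{equation}
The map $\Sigma(x,r)=e^{\beta/2}(O_{1/\eps}x,r)$ satisfies $F\circ\Sigma=e^\beta F$ and $s\circ\Sigma=s+1$.
\end{lemma}

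\begin{proof}
The perturbation $F-Q$ vanishes unless $\lambda R/4\leq r\leq4\delta R$ and $|v|\leq r/4\leq\delta R$. Such $x$ have distance at least $\delta R$ from the complement of $\cT$. Hence $f$ is smooth away from $0$. The bounds on $f$ follow from $-\frac1{32}\leq W\leq0$.

The function $r^2W(|v|/r)$ of $(v,r)$ has $v$-gradient $\chi(|v|/r)v$. Its derivatives of order $j\leq2$ are $O(r^{2-j})$. The factor $b\,\zeta$ has derivatives of order $j\leq2$ of size $O(r^{-j})$, and its $x$-gradient is $O(1/R)$. With Lemma \ref{lemma tube} and $r\leq4\delta R$, we obtain $|D^2F|\leq C$ and the statements on $\nabla_xF$. By \eqref{eq W}, $|\partial_rF-r|\leq(\frac1{16}+\frac1{32})r$.

The eigenvalues of $D^2f$ are those of $D^2F$ together with $\partial_rF/r$. Since $\nabla f(\theta)\to0$ as $\theta\to0$, the gradient is Lipschitz on $\R^m$ with a universal constant. From $|\nabla_xF-\lambda x|\leq r/3$ we get
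\[
|\nabla f|^2\geq\frac{\lambda^2}2|x|^2-\frac{r^2}9+\frac{81}{100}r^2\geq\lambda Q\geq\lambda f .
\]
The symmetry follows from $e^{\beta/2}O_{1/\eps}\gamma(\varphi)=\gamma(\varphi+1/\eps)$.
\end{proof}

\section{Proof of Theorem \ref{theorem divergence}: Divergence}\label{appendix divergence}

For the function $f$ of Lemma \ref{lemma function}, we study the iteration
\begin{equation}\label{eq normalized}
\theta^+=\theta-h\nabla f(\theta)+\sqrt{\frac{2h\tau f(\theta)}m}\,Y,\qquad(h,\tau)\in\cP:=[h_0,\delta]\times[\lambda/\delta^2,\delta].
\end{equation}
Constants in $O_*(\cdot)$ may depend on $\delta,\lambda,h_0$. They do not depend on $\eps,k,m$ or on $(h,\tau)\in\cP$.

\subsection{Reduction to a control problem}
Write $\theta=(x,y)$, $Y=(Y^x,Y^y)$ and $y=re$ with $r=|y|$ and $|e|=1$. Define $w=(w^x,w^r,w^\perp)\in\R^{k+2}$ by
\[
w^x=\frac{Y^x}{\sqrt m},\qquad w^r=\frac{e\cdot Y^y}{\sqrt m},\qquad1+w^\perp=\frac{|Y^y-(e\cdot Y^y)e|}{\sqrt m}.
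\]
By rotation invariance, the vectors $w_t$ of different steps are iid. With $\nu=\sqrt{2h\tau F(z)}$, the point $z=(x,r)$ evolves by
\begin{equation}\label{eq control}
x^+=x-h\nabla_xF+\nu w^x,\qquad r^+=\sqrt{(r-h\,\partial_rF+\nu w^r)^2+\nu^2(1+w^\perp)^2}.
\end{equation}
This map is continuous and does not involve $m$. The law of the Markov chain $z_t$ is equivariant under $\Sigma$.

We call a deterministic sequence $w_0,\dots,w_{n-1}$ a \emph{control}, and $\|w\|^2=\sum_t|w_t|^2$ its \emph{cost}. An \emph{$x$-control} is a control with $w_t^r=w_t^\perp=0$ for all $t$.

\begin{lemma}\label{lemma noise}
Fix $k$ and $n$, and let $w=(w_0,\dots,w_{n-1})$ be the random sequence above.
\begin{enumerate}
\item As $m\to\infty$, we have $\P(\|w\|^2>E)\leq e^{-mE/2+o(m)}$, uniformly in $E\in[0,1]$.
\item If $\bar w$ is an $x$-control and $\rho>0$, then $\P(\|w-\bar w\|<\rho)\geq\frac12e^{-m\|\bar w\|^2/2}$ for large $m$.
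\item Each moment of $\max_{t\leq n}|\log F(z_t)-\log F(z_0)|$ is bounded uniformly in $z_0\neq0$, $(h,\tau)\in\cP$ and $m\geq2k+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The norm $\|w\|$ has the law of an $m^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\E\|w\|\to0$. Gaussian concentration gives (1).

Shifting the Gaussian variables $w^x_t$, we can write the probability in (2) as
\[
e^{-m\|\bar w\|^2/2}\,\E\big[e^{-m\,\bar w\cdot w}1_{\{\|w\|<\rho\}}\big].
\]
By the symmetry $w^x\mapsto-w^x$, the expectation is at least $\P(\|w\|<\rho)$, which tends to $1$.

For (3), note that $\nu(1+w^\perp)\leq|z^+|\leq C(1+|w|)|z|$. So one step changes $\log F$ by $O_*(1+|w|+|\log(1+w^\perp)|)$. The moments of this quantity are bounded, since $m(1+w^\perp)^2$ is chi-squared with $m-k-1\geq m/2$ degrees of freedom.
\end{proof}

\subsection{Entering the groove is cheaper than leaving it}
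For $x\neq0$, define the length $\ell$ and the rescaled coordinates
\[
\ell=\sqrt{\tau\lambda/2}\,|x|,\qquad q=r/\ell,\qquad p=v/\ell\quad(\text{if }x\in\cT).
\]
The definition of $\cP$ implies
\begin{equation}\label{eq scales}
\lambda|x|\leq2\delta\ell,\qquad\ell\leq\delta^2|x|,\qquad\nu^2=2h\ell^2+O(\delta h)\,r^2 .
\end{equation}
Let $\cZ(\rho_1,\rho_2)=\{z:x\in\cT,\ |p|\leq\rho_1,\ |q-1|\leq\rho_2\}$ and
\[
\cB=\cZ(\tfrac1{32},\tfrac14),\qquad\cC=\cZ(\tfrac1{16},\tfrac12).
\]
We write $\cB^\circ$ for the part of $\cB$ where both inequalities are strict.

\begin{lemma}\label{lemma trap}
The following hold for all $(h,\tau)\in\cP$.
\begin{enumerate}
\item If $z\in\cB$ and $|w|\leq\delta\sqrt h$, then $z^+\in\cB^\circ$.
\item If $z_0\in\cB$ and $\|w\|\leq\frac1{200}$, then $z_t\in\cC$ for all $t$, and $z_t\in\cB$ for $t\geq2/h$.
\item Every $z_0\neq0$ can be steered into $\cB^\circ$ by an $x$-control of cost less than $2\sqrt\delta$.
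\end{enumerate}
\end{lemma}

\begin{proof}
{\bf One step.} Let $z\in\cZ(1,\frac12)$ and $|w|\leq1$. By \eqref{eq scales}, we have $\zeta=1$ near $z$ and $\nu=(1+O(\delta))\sqrt{2h}\,\ell$. By \eqref{eq gradient}, $\nabla_xF=b\chi v+O(\delta\ell)$. Thus $|x^+-x|\leq C\ell(h+\sqrt h|w|)$, the segment from $x$ to $x^+$ lies in $\cT_{\varphi(x)}$, and $\ell^+/\ell=1+O(\delta)(h+\sqrt h|w|)$. Lemma \ref{lemma tube} yields
\begin{equation}\label{eq p}
p^+=(1-hb\chi)\,p+\sqrt{2h}\,\Pi w^x+O(\delta)\big(h+\sqrt h|w|\big).
\end{equation}
For $w=0$ we have $r^+/\ell=q+h(1/q-\partial_rF/\ell)+O(\delta h)$, where $|\partial_rF/\ell-q|\leq\frac3{20}$. A control changes $r^+$ by at most $\nu|w|$. Since $1/q-q=-(1+1/q)(q-1)$, it follows that
\begin{equation}\label{eq q}
|q^+-1|\leq(1-h)|q-1|+\frac h5+2\sqrt h|w| .
\end{equation}

{\bf First and second claim.} On $\cC$ we have $|v|/r\leq\frac18$. Hence $\chi=1$ and
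\[
|p^+|\leq(1-h/2)|p|+C\delta h+2\sqrt h|w|.
\]
Together with \eqref{eq q}, this proves (1). For (2), we iterate both estimates and use the Cauchy--Schwarz inequality. If $z_0,\dots,z_{t-1}\in\cC$, then
\[
|p_t|\leq\frac{e^{-ht/2}}{32}+C\delta+3\|w\|,\qquad|q_t-1|\leq\frac15+\frac{e^{-ht}}{20}+3\|w\|.
\]
The claim follows by induction.

{\bf Third claim.} We proceed in three stages.

First, an arbitrarily cheap step ensures $x\neq0$. We then apply no control. By \eqref{eq gradient} and \eqref{eq scales}, $|x^+|=(1+O(\delta h))|x|$ and
\[
(q^+)^2=\big(1-2h\tilde a+O(\delta h)\big)q^2+2h\big(1+O(\delta)\big)\qquad\text{for some }\tilde a\in[0.9,1.1].
\]
After finitely many steps, $q^2\in[0.8,1.2]$. We call this point $z_0$ again.

Second, we steer to $\cZ(1,\frac14)$. Consider \eqref{eq control} with $Q$ in place of $F$. For large $n$, choose $\varphi$ with $|\gamma(\varphi)|=(1-h\lambda)^n|x_0|$. In each step, use $w^x$ to rotate $(1-h\lambda)x$ by an angle of at most $\pi/n$, in such a way that $x_n=\gamma(\varphi)$. Since $\nu\geq\sqrt{h\tau\lambda}\,|x|$, the total cost is $O_*(1/n)$. The rotations do not affect $q$, so $q^2$ stays in $[0.8,1.2]$ and $z_n\in\cZ(1,\frac14)$. Near any point outside $\cZ(1,\frac14)$ with such a value of $q$, we have $F=Q$. Up to its first visit to $\cZ(1,\frac14)$, the trajectory is therefore also a trajectory for $F$.

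Third, in $\cZ(1,\frac14)$ we use $w^x=-\sqrt{\delta h}\,p$. By \eqref{eq q}, the bound $|q-1|\leq\frac14$ persists. By \eqref{eq p}, $|p^+|\leq(1-\sqrt\delta h)|p|$ as long as $|p|\geq\frac1{32}$. So we reach $\cB$ at a cost of at most $\delta h\sum_t(1-\sqrt\delta h)^{2t}\leq\sqrt\delta$. One more step without control leads into $\cB^\circ$.
\end{proof}

\subsection{Motion along the groove}
We introduce the following functions of $s$, none of which depends on $\eps$:
\[
\tilde R=\frac{bR}{\lambda+b},\qquad\varrho=\frac{2\tau}{a(2-ha-\tau)},\qquad S=\frac{\sqrt{2h\tau e^\mu(1+a\varrho/2)}}{\tilde R}.
\]
The effective potential $U$ is defined by $U(0)=0$ and
\begin{equation}\label{eq U}
U'=\frac{\mu'+a'\varrho/2}{2\tau(1+a\varrho/2)}=\frac{\mu'}{2\tau}\Big(1-\frac\tau{2-ha}\Big)+\frac{a'}{2a(2-ha)} .
\end{equation}
Both $S>0$ and $U'$ have period one and are smooth in $(s,h,\tau)$.

\begin{lemma}\label{lemma slow}
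Let $z_0,\dots,z_n\in\cC$ be a trajectory of \eqref{eq control} with $|w_t|\leq1$, and let $\omega_t=c'(\varphi(x_t))\cdot w_t^x$. Then $|s_{t+1}-s_t|=O_*(\eps)(\eps+|w_t|)$ and
\[
s_{t+1}-s_t=-\eps^2(S^2U')(s_t)+\eps S(s_t)\,\omega_t+e_t,\qquad\sum_{t<n}|e_t|=O_*(\eps)\big(1+n\eps^2+\|w\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $\xi=x-\tilde R(s)c(\varphi)$, which is orthogonal to $c'$. On $\cC$, we use \eqref{eq W} and complete the square to find
\[
F=\frac\lambda2|x|^2+\frac b2|v|^2+\frac a2r^2=e^\mu+\frac{\lambda+b}2|\xi|^2+\frac a2r^2 .
\]
We measure the deviation from equilibrium by
\[
d_1=e^{-\mu/2}|\xi|,\qquad d_2=|e^{-\mu}r^2-\varrho|,\qquad d=d_1+d_2=O_*(1).
\]
These quantities are invariant under $\Sigma$. To estimate a single step, we may thus assume $s\in[0,1]$.

{\bf The phase.} Since $\xi\perp c'$, we have $\nabla\frac12|\xi|^2=\xi-\eps\tilde R'(c\cdot\xi)\nabla\varphi$. Therefore
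\[
\nabla_xF=(\lambda+b)\xi+\eps e^\mu\Big(\mu'+\frac{a'\varrho}2+O_*(d)\Big)\nabla\varphi,\qquad\nu=\tilde RS+O_*(d).
\]
The point $\tilde x=x-h(\lambda+b)\xi$ lies in the ball $\cT_{\varphi(x)}$, as does $x^+$, and it is orthogonal to $c'(\varphi(x))$. Hence
\[
\varphi(\tilde x)=\varphi(x),\qquad\xi(\tilde x)=\big(1-h(\lambda+b)\big)\xi,\qquad|x^+-\tilde x|=O_*(\eps+|w|).
\]
This proves the bound on $|s^+-s|$. At both $x$ and $\tilde x$ we have $\nabla\varphi=c'/(\tilde R-\xi\cdot c'')=c'/\tilde R+O_*(d)$. A Taylor expansion of $\varphi$ at $\tilde x$ gives
\begin{equation}\label{eq phase}
\varphi^+-\varphi=-\eps\,\frac{he^\mu}{\tilde R^2}\Big(\mu'+\frac{a'\varrho}2\Big)+S\omega+O_*\big(\eps^2+d^2+|w|^2\big).
\end{equation}
By \eqref{eq U}, the first term on the right equals $-\eps S^2U'$.

{\bf The deviation.} From \eqref{eq control} and $\partial_rF=ar$ we get
\[
(r^+)^2=\big(1-ha(2-ha-\tau)\big)r^2+2h\tau e^\mu+O_*(d_1^2+|w|).
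\]
Without the error term, this recursion has the fixed point $e^\mu\varrho$. Using the formula for $\xi(\tilde x)$ and $|s^+-s|=O_*(\eps)$, we obtain
\[
d_1^+\leq(1-h)d_1+O_*(\eps+|w|),\qquad d_2^+\leq(1-h)d_2+O_*(d_1+\eps+|w|).
\]
Young's convolution inequality, applied first to $d_1$ and then to $d_2$, shows that the sum of $d^2$ along the trajectory is $O_*(1+n\eps^2+\|w\|^2)$. It remains to multiply \eqref{eq phase} by $\eps$ and sum the errors.
\end{proof}

The next lemma is the only place where the proof profits from the discretization. It says that the barrier in front of each well of $U$ is lower than the one behind it.

\begin{lemma}\label{lemma potential}
We have $U'>0$ on $(0,\frac12)$ and $U'<0$ on $(\frac12,1)$. The number $A=A(h,\tau):=U(\frac12)$ satisfies
\[
A=O(\delta^2),\qquad U(-\tfrac12)\geq A+\beta .
\]
\end{lemma}

\begin{proof}
The function $\mu'$ has the sign of $\sin(2\pi s)$, and $a'=2W_0\lambda\vartheta'$ has this sign or vanishes. This gives the sign of $U'$. Moreover, $|U'|\leq C\lambda/\tau\leq C\delta^2$.

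The last term in \eqref{eq U} integrates to zero over a period, so
\[
U(1)=\frac\beta{2\tau}-\frac12\int_0^1\frac{\mu'}{2-ha}\d s\leq\frac\beta{2\tau}-\frac\lambda2\int_0^{1/2}\frac{h\,\big(a(s)-a(1-s)\big)\sin(2\pi s)}{(2-ha(s))(2-ha(1-s))}\d s.
\]
On $[0,\frac12]$ we have $\vartheta(s)\geq\vartheta(1-s)$, with strict inequality near $\frac14$. The last integral is therefore at least $h\lambda/C$. Since $\beta/\tau\leq\delta^2h_0\lambda^2$, we conclude that $U(1)\leq-h_0\lambda^2/(4C)\leq-\beta$. By periodicity of $U'$, we have $U(-\frac12)=A-U(1)$.
\end{proof}

Fix $s_*\in(0,\frac18)$ such that $s_*\sup|U'|\leq\beta/8$ on $\cP$. For $j\in\mathbb Z$, let
\[
\cB_j=\{z\in\cB:s\geq j-s_*\}.
\]

\begin{lemma}\label{lemma hops}
There are $\eps>0$ and an even integer $N\geq4/h_0$ such that the following hold for all $(h,\tau)\in\cP$ and all $z_0\in\cB$ with $-s_*\leq s_0\leq1-s_*$.
\begin{enumerate}
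\item Some $x$-control of cost less than $4A+\beta$ steers $z_0$ into $\cB^\circ\cap\{s>1-s_*\}$ in at most $N/2$ steps.
\item For every control of length $N$ and cost at most $4A+2\beta$, there is $t\in[N/2,N]$ with $z_t\in\cB_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $N=2\lceil T/\eps^2\rceil$, where first $T$ is chosen large and then $\eps$ small. Terms $o(1)$ tend to zero as $\eps\to0$ for fixed $T$, uniformly in all other data. This is legitimate since the constants in Lemma \ref{lemma slow} do not depend on $k$.

{\bf First claim.} Let $U'_+=\max\{U',0\}$. We use the feedback $w^x=\eps S\,(2U'_++\beta/4)\,c'$ until $s>1-s_*$, for at most $N/2$ steps. It has size $O_*(\eps)$, so the trajectory stays in $\cB^\circ$ for $t\geq1$ by Lemma \ref{lemma trap}(1). Lemma \ref{lemma slow} gives
\[
s_{t+1}-s_t=\eps^2S^2\big(|U'|+\beta/4\big)+e_t,\qquad\sum_t|e_t|=o(1).
\]
If $T\beta\min S^2\geq8$, the target is reached in time, and $s\leq1$ at that moment. The cost of one step is
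\[
\eps^2S^2\big(2U'_++\beta/4\big)^2\leq\big(4U_+'(s_t)+\beta/4\big)(s_{t+1}-s_t-e_t).
\]
The function $U_+'$ is Lipschitz, and $\sum_t(s_{t+1}-s_t)^2=o(1)$. Hence the total cost is at most
\[
\int_{-s_*}^1\big(4U_+'+\beta/4\big)\d s+o(1)<4A+\beta .
\]

{\bf Second claim.} Since $4A+2\beta=O(\delta^2)$, Lemma \ref{lemma trap}(2) applies. The trajectory stays in $\cC$, and it lies in $\cB$ for $t\geq N/2$. Let $G_t=\eps(SU')(s_t)$. By Lemma \ref{lemma slow} and a Taylor expansion of $U$,
\begin{equation}\label{eq energy}
U(s_{t_2})-U(s_{t_1})=\sum_{t=t_1}^{t_2-1}\big(G_t\omega_t-G_t^2\big)+o(1)\qquad\text{for }0\leq t_1\leq t_2\leq N.
\end{equation}
As $G\omega-G^2\leq\omega^2/4$, the left side is at most $A+\beta/2+o(1)$.

Suppose that $s_t\leq-\frac12+s_*$ at some time. The steps of $s$ are $o(1)$, so there are $t_1<t_2$ with $|s_{t_1}|\leq s_*$ and $|s_{t_2}+\frac12|\leq s_*$. Then $U(s_{t_2})-U(s_{t_1})\geq A+3\beta/4$ by Lemma \ref{lemma potential}, a contradiction.

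If the claim fails, it follows that $s_t\in[-\frac12+s_*,-s_*]$ for all $t\in[N/2,N]$. On this interval, $|SU'|\geq c_*>0$ uniformly on $\cP$. Using $G\omega-G^2\leq(\omega^2-G^2)/2$ in \eqref{eq energy}, we find
\[
-\sup|U'|\leq U(s_N)-U(s_{N/2})\leq\frac12-\frac{c_*^2T}2+o(1).
\]
This is impossible for large $T$.
\end{proof}

\subsection{Almost sure growth}
From now on $\eps$, $k$ and $N$ are fixed.

\begin{lemma}\label{lemma growth}
If $m$ is large enough, then for all $(h,\tau)\in\cP$ and $\theta_0\neq0$ the iterates \eqref{eq normalized} satisfy $\liminf_{t\to\infty}\frac1t\log f(\theta_t)>0$ almost surely.
\end{lemma}

\begin{proof}
{\bf Step 1.} We claim that there is $N'$ such that, for large $m$ and all $(h,\tau)\in\cP$,
\begin{align}
\P\big(z_t\in\cB\text{ for some }t\leq N'\big)&\geq\tfrac12e^{-\sqrt\delta\,m}&&\text{if }z_0\neq0,\label{eq enter}\\
\P\big(z_t\in\cB_{j+1}\text{ for some }t\leq N/2\big)&\geq\tfrac12e^{-(2A+\beta/2)m}&&\text{if }z_0\in\cB_j\setminus\cB_{j+1}.\label{eq advance}
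\end{align}
By the symmetry $\Sigma$, we may assume $1\leq F(z_0)\leq e^\beta$ in \eqref{eq enter} and $-s_*\leq s_0\leq1-s_*$, $j=0$ in \eqref{eq advance}. In both cases $(z_0,h,\tau)$ ranges over a compact set.

For each such triple, Lemma \ref{lemma trap}(3) or Lemma \ref{lemma hops}(1) provides an $x$-control $\bar w$. The target and the bound on the cost are given by strict inequalities. Therefore the bound on $\|\bar w\|^2$ persists for nearby triples, and all controls in some ball around $\bar w$ steer these triples into the target. A finite subcover and Lemma \ref{lemma noise}(2) prove the claim.

{\bf Step 2.} Let $H=\beta^{-1}\log F$, and define
\[
V(z)=\begin{cases}j&\text{if }z\in\cB_j\setminus\cB_{j+1},\\ H(z)-e^{2\sqrt\delta\,m}&\text{if }z\notin\cB.\end{cases}
\]
By the symmetry, $|V-H|\leq C_1$ on $\cB$, with $C_1$ independent of $m$. We divide time into rounds and estimate the change $\Delta V$ of $V$ during one round, conditionally on its starting point.

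A round which starts outside $\cB$ ends at the first visit to $\cB$, or after $N'$ steps at the latest. By \eqref{eq enter} and Lemma \ref{lemma noise}(3), for large $m$
\[
\E[\Delta V]\geq\tfrac12e^{\sqrt\delta\,m}-\E|\Delta H|-C_1\geq1 .
\]

A round which starts in $\cB_j\setminus\cB_{j+1}$ ends at the earliest of three times: the first visit to $\cB_{j+1}$, the first visit to $\cB_j$ after at least $N/2$ steps, and step $N$. Let $w$ denote the noise of the $N$ steps following its start. We have $\Delta V\geq1$ on the event in \eqref{eq advance}, and $\Delta V\geq0$ whenever the round ends in $\cB_j$.

If the round ends outside $\cB_j$, then $\|w\|^2>4A+2\beta$ by Lemma \ref{lemma hops}(2). In this case we lose at most $|\Delta H|+2C_1$, plus $e^{2\sqrt\delta m}$ if the round ends outside $\cB$. The latter requires $\|w\|>\frac1{200}$ by Lemma \ref{lemma trap}(2). Parts (1) and (3) of Lemma \ref{lemma noise} and H\"older's inequality with a large exponent give, for large $m$,
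\[
\E[\Delta V]\geq\tfrac12e^{-(2A+\beta/2)m}-e^{-(2A+3\beta/4)m}-e^{2\sqrt\delta\,m-m/80000+o(m)} .
\]
Since $\delta$ is small, $2A+\beta+2\sqrt\delta<10^{-5}$, and the first term dominates.

{\bf Step 3.} Fix a large $m$. In every round, $\Delta V$ has conditional mean at least some $c>0$ and bounded conditional second moment. Let $t_i$ be the end of round $i$. The strong law for martingales gives $\liminf_iV(z_{t_i})/i\geq c$ almost surely. The same holds for $H$, since $H\geq V-C_1$.

By Lemma \ref{lemma noise}(3) and the Borel--Cantelli lemma, the oscillation of $H$ during round $i$ is $o(i)$ almost surely. As $t_i\leq i\max\{N,N'\}$, we conclude that $\liminf_tH(z_t)/t\geq c/\max\{N,N'\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem divergence}]
Fix an integer $M\geq\max\{C_*,4/\delta\}$ and let $C_0=2M^2/\delta^2$. If $\kappa\geq C_0$, then $C_0\eta_*\leq2C_0\Lambda/(C_L\sigma)\leq4/(C_L+\sigma)$, so $I$ is not empty. Whenever $I$ is not empty, we have $C_0\eta_*C_L\leq4$. This forces $\sigma\geq\Lambda$ and thus $\eta_*\geq\Lambda/(C_L\sigma)$. For $\eta\in I$, put
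\[
\lambda=\frac{M\Lambda}{C_L},\qquad h_0=\frac{C_0\eta_*C_L}M,\qquad h=\frac{\eta C_L}M,\qquad\tau=\frac{\eta\sigma}{2M}.
\]
Then $h_0\leq h\leq\delta$ and $\lambda/\delta^2\leq\tau\leq\delta$. In particular $\lambda\leq\delta^3$. Take $m$ and $f$ from Lemma \ref{lemma growth}; they do not depend on $\eta$. Define
\[
\hat f(\theta,\theta')=\frac{C_L}Mf(\theta),\qquad(\theta,\theta')\in\R^m\times\R^{(M-1)m}.
\]
By Lemma \ref{lemma function}, $\hat f\in\F_{Mm}(\Lambda,C_L)$, and its zero set is $\{\theta=0\}$. The $\theta$-component of \eqref{eq sgd} for $\hat f$ is exactly \eqref{eq normalized}, which proves (1). The $\theta$-component of \eqref{eq sde} solves the $m$-dimensional equation \eqref{eq sde} for $\frac{C_L}Mf$ with $\sigma/M$ in place of $\sigma$. Since $\eta\sigma\leq4$, Lemma \ref{lemma sde} proves (2).
\end{proof}

\begin{remark}
The variables $\theta'$ serve only to keep $\tau$ small. Without them $\tau=\eta\sigma/2$ and the minimizer is unique. The proof then applies for $C_0\eta_*\leq\eta\leq\delta/(C_L+\sigma)$.
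\end{remark}

\begin{proof}[Proof of Corollary \ref{corollary smooth}]
Multiply the last term in \eqref{eq F} by a universal smooth function of $s$ with values in $[0,1]$, which vanishes for $s\leq-1$ and equals $1$ for $s\geq0$. Apart from the symmetry, Lemma \ref{lemma function} holds with the same proof, and we choose $C_*$ to cover both versions. In particular, Lemma \ref{lemma sde} applies. The new function is quadratic near the origin and therefore smooth. It agrees with $f$ outside a ball.

Run \eqref{eq normalized} for the original $f$ from a standard Gaussian initial point. Almost surely the iterates grow exponentially and $\inf_t|\theta_t|>0$. Now multiply the initial point by $e^{n\beta/2}$. By the symmetry $\Sigma$, the probability of never entering the ball tends to $1$ as $n\to\infty$. On this event, the iterates for the two functions agree.

For every $p<1$, the initial points from which the new iterates grow exponentially with probability above $p$ thus form a set of positive Lebesgue measure. From any $\theta_0\neq0$, this set is reached in one step with positive probability.
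\end{proof}

\section{Proof of Theorem \ref{theorem fixed dimension}: Convergence in fixed dimension}\label{appendix fixed}

The notation in this appendix is independent of the previous two. Constants $C$ depend only on $m$, and $B_R=B_R(0)$.

\begin{lemma}\label{lemma spectral}
Let $D$ be large in terms of $m$, and let $R\geq2D$. Assume that on $B_{2R}$ the gradient of $U$ is $6$-Lipschitz and $|\nabla U|^2\geq1/D$. Then
\[
\mathcal E(u):=\int|\nabla u|^2e^{-U}\geq D^{-m-3}\int u^2e^{-U}\qquad\forall\ u\in C_c^\infty(B_R).
\]
\end{lemma}

\begin{proof}
Write $\|u\|^2=\int u^2e^{-U}$.

{\bf Steep points.} Integration by parts gives
\[
\int u^2|\nabla U|^2e^{-U}=\int\big(2u\nabla u\cdot\nabla U+u^2\Delta U\big)e^{-U}.
\]
By Young's inequality, the left side is at most $4\mathcal E(u)+12m\|u\|^2$. The set $\{|\nabla U|^2>48m\}$ thus contributes at most $\mathcal E(u)+\frac14\|u\|^2$ to $\|u\|^2$.

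{\bf Flat points.} Let $\{x_i\}$ be a maximal $1$-separated subset of $B_R\cap\{|\nabla U|^2\leq48m\}$. On $B_2(x_i)$ we have $|U-U(x_i)|\leq C$. Let $\phi:[0,D]\to B_{2R}$ be the unit speed curve of steepest descent from $x_i$. Then $U(\phi(D))\leq U(x_i)-\sqrt D$. The shifted curve
\[
\tilde\phi=\phi-\frac{\nabla U(\phi)}{\max\{1,|\nabla U(\phi)|\}}
\]
is $7$-Lipschitz. By Taylor's formula, $U(\tilde\phi+e)\leq U(\phi)+13$ for $|e|\leq1$.

Joining $x_i$ to $\tilde\phi(0)$ by a segment, we obtain a path $\pi$ of length at most $8D$. Its unit neighbourhood lies in $B_{2D}(x_i)\cap\{U\leq U(x_i)+C\}$. For $|e|\leq1$,
\[
u(x_i+e)^2\leq2u\big(\tilde\phi(D)+e\big)^2+16D\int_\pi|\nabla u(\cdot+e)|^2 .
\]
We integrate over $e$ and multiply by $e^{-U(x_i)}$ to find
\[
\int_{B_1(x_i)}u^2e^{-U}\leq C\int_{B_{2D}(x_i)}\big(e^{-\sqrt D}u^2+D^2|\nabla u|^2\big)e^{-U}.
\]
Each point lies in at most $CD^m$ of the balls $B_{2D}(x_i)$. Altogether,
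\[
\|u\|^2\leq\Big(\frac14+CD^me^{-\sqrt D}\Big)\|u\|^2+CD^{m+2}\mathcal E(u),
\]
which proves the lemma for large $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem fixed dimension}]
Set
\[
D=\kappa^{1/(5m+21)},\qquad T=D^{m+4},\qquad R=T^2,\qquad h=\eta C_L,\qquad\alpha=\frac{2m}{\eta\sigma}.
\]
We may assume that $D$ is large in terms of $m$. The hypothesis gives $h,\alpha^{-1}\leq D/\kappa=T^{-5}$. We will construct, for each $\theta_0$ with $f(\theta_0)>0$, a stopping time $n$ in a slightly enlarged filtration such that
\begin{equation}\label{eq round}
1\leq n\leq2T/h+1,\qquad\E\big[f(\theta_n)\big]\leq(1-\alpha^{-1})f(\theta_0).
\end{equation}

This implies the theorem. Zeros of $f$ are absorbing, and repeating the construction gives times $n_i$ with $\E[f(\theta_{n_i})]\leq(1-\alpha^{-1})^if(\theta_0)$. One step increases the conditional expectation of $f$ by at most a constant factor, and the gaps $n_{i+1}-n_i$ are bounded. Hence $\E\big[\max_{n_i\leq t\leq n_{i+1}}f(\theta_t)\big]$ decays geometrically in $i$, and the Borel--Cantelli lemma applies.

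{\bf Step 1: Rescaling.} Write $\theta=\theta_0+\sqrt{f(\theta_0)/(\alpha C_L)}\,X$. As functions of $X$, let
\[
\bar f=\frac{f}{f(\theta_0)},\qquad\Phi=\alpha(\bar f-1),\qquad U=\alpha\log\bar f .
\]
The bound in \eqref{eq round} means that $\E[\Phi]\leq-1$ after $n$ steps. The gradient $\nabla\Phi=\bar f\,\nabla U$ is $1$-Lipschitz and satisfies $2\bar f/D\leq|\nabla\Phi|^2\leq2\alpha\bar f$. In particular $\bar f^{1/2}$ is $\alpha^{-1/2}$-Lipschitz, so $\frac12\leq\bar f\leq2$ on $B_{2R}$. It follows that $U$ satisfies the assumptions of Lemma \ref{lemma spectral}.

The iteration becomes $X^+=X-h\nabla\Phi+(2h\bar f)^{1/2}Y$, and Taylor's formula gives
\begin{equation}\label{eq descent}
\Phi^+\leq\Phi-\frac h2|\nabla\Phi|^2+(1-h)(2h\bar f)^{1/2}\,\nabla\Phi\cdot Y+h\bar f|Y|^2 .
\end{equation}
If $h|\nabla\Phi(0)|^2\geq4$, we can take $n=1$. Otherwise $|\nabla\Phi|,|\nabla U|\leq Ch^{-1/2}$ on $B_R$, which we assume from now on.

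{\bf Step 2: The diffusion.} Let $\Omega=B_R\cap\{U>-D\}$. For a path starting at $0$, let $\varsigma$ be the minimum of $T$ and its exit time from $\Omega$. Let $G$ be the event that $U=-D$ at time $\varsigma$.

Consider first the diffusion $\mathrm dZ=-\nabla U(Z)\d s+\sqrt2\d B$ with $Z_0=0$. It\^o's formula applies to $U$ with its almost everywhere defined Hessian. It gives $\E\int_0^\varsigma|\nabla U(Z)|^2\d s\leq D+6mT$. Hence $\E|Z_\varsigma|^2\leq CT^2$ and $\P(|Z_\varsigma|=R)\leq CT^{-2}$.

On paths which stay in $\Omega$ up to time $1$, the law of $Z$ has the density
\[
\exp\Big(-\frac12U(Z_1)+\int_0^1\Big(\frac12\Delta U-\frac14|\nabla U|^2\Big)(Z_s)\d s\Big)\leq Ce^{-U(Z_1)/2}
\]
with respect to the law of $\sqrt2B$. So at time $1$, the density of the killed diffusion with respect to $e^{-U}\mathrm dx$ has norm at most $C$ in $L^2(e^{-U})$. The killed semigroup is self-adjoint on this space, and by Lemma \ref{lemma spectral} its norm at time $s$ is at most $\exp(-D^{-m-3}s)$. The probability of staying in $\Omega$ up to time $T$ is therefore at most
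\[
Ce^{-D}\|1_\Omega\|_{L^2(e^{-U})}\leq Ce^{-D/2}R^{m/2}\leq T^{-2}.
\]
Thus $\P(G^c)\leq CT^{-2}$ for the diffusion.

{\bf Step 3: Comparison.} Put $s_0=0$ and $X_0=0$, and define inductively
\[
s_{j+1}=s_j+h\bar f(X_{s_j}),\qquad X_s=X_{s_j}-(s-s_j)\nabla U(X_{s_j})+\sqrt2\,(B_s-B_{s_j})\quad\text{for }s_j\leq s\leq s_{j+1}.
\]
The points $X_{s_j}$ have the law of the rescaled iterates. Let $n$ be the first index with $s_n\geq\varsigma$. For $j<n$ we have $X_{s_j}\in B_R$, so step $j$ has duration between $h/2$ and $2h$. In particular $1\leq n\leq2T/h+1$.

The conditional mean square displacement within such a step is at most $Ch$. By Girsanov's theorem, the relative entropy of the law of $X_{\cdot\wedge\varsigma}$ with respect to that of $Z_{\cdot\wedge\varsigma}$ is at most
\[
\frac14\,\E\sum_{j<n}\int_{s_j}^{s_{j+1}\wedge\varsigma}\big|\nabla U(X_s)-\nabla U(X_{s_j})\big|^2\d s\leq ChT\leq CT^{-4}.
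\]
By Pinsker's inequality, $\P(G^c)\leq CT^{-2}$ holds for $X$ as well.

{\bf Conclusion.} On $G$ we have $\Phi(X_\varsigma)=\alpha(e^{-D/\alpha}-1)\leq-D/2$. The remaining displacement $X_{s_n}-X_\varsigma$ has conditional mean square at most $Ch$, and $|\nabla\Phi(X_\varsigma)|\leq Ch^{-1/2}$. Thus
\[
\E\big[\Phi(X_{s_n})1_G\big]\leq-D/4+C.
\]
Where $\bar f\leq2$, a Gaussian integral in \eqref{eq descent} gives $\E\big[e^{(\Phi^+-\Phi)/8}\big]\leq(1-h/2)^{-m/2}\leq e^{mh}$. By optional stopping, $\E\big[e^{\Phi(X_{s_n})/8}\big]\leq e^{3mT}$. The positive part of $\Phi(X_{s_n})$ therefore has $L^2$-norm at most $CT$, and
\[
\E\big[\Phi(X_{s_n})1_{G^c}\big]\leq CT\,\P(G^c)^{1/2}\leq C .
\]
For large $D$ we obtain $\E[\Phi(X_{s_n})]\leq-1$, which is \eqref{eq round}.
\end{proof}

\end{document}
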